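\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Exact Shortcuts to Adiabaticity for All Levels of a Quantum Piston}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the evolution operators that real, square-integrable, time-dependent potentials can produce in a one-dimensional hard-wall box. For any duration they are exactly the unitary Hilbert--Schmidt perturbations of the free evolution, up to a global phase. We deduce that any two smooth traps inside a piston are connected by one smooth local potential which carries every eigenstate exactly to the corresponding final eigenstate. This holds in any time and for any smooth wall motion that is stationary near the endpoints. Scale invariance is not needed. For the expansion of a flat piston with unconstrained wall motion, the duration can be arbitrarily short and the auxiliary potential arbitrarily weak, so a bound on the stiffness alone imposes no minimum time. We recover the known limits under further hypotheses. An exact shortcut with a harmonic potential is scale invariant if its comoving duration is less than three quarters of the revival period. With bounded stiffness and a wall that never moves inward, the expansion time grows at least logarithmically with the expansion factor.
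\end{abstract}

\end{frontmatter}

\section{Introduction}

A slow deformation of a one-dimensional trap preserves the population of every energy level. Adiabatic strokes are useful in quantum engines and refrigerators for this reason, since the working medium is thermal and occupies all levels at once. Shortcuts to adiabaticity aim at the same result in a short time \cite{Review}. The basic existence question is whether this can be done exactly, for all levels together, with an ordinary potential $V(x,t)$.

The general methods each meet part of this demand. Counterdiabatic driving \cite{Demirplak,Berry} serves all levels, but its auxiliary term is in general nonlocal. The fast-forward method \cite{Masuda} uses a local potential, but this potential depends on the level and is typically singular at the nodes of an excited state \cite{PatraFlow}. Both difficulties disappear for scale-invariant driving, where the trap is only dilated and translated \cite{Deffner}. Beyond that class, integrable hierarchies give counterdiabatic terms of higher order in the momentum, which are made local one state at a time \cite{Okuyama}. Even for a piston with a tilted floor, the quantum shortcut of \cite{PatraTilt} is approximate and momentum dependent.

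In control theory, where the potential usually depends on finitely many scalar inputs, a single wavefunction can be controlled exactly \cite{BeauchardLaurent}. Global results in small time have recently been obtained \cite{Nersesyan,Buffe}. Finitely many wavefunctions can be controlled exactly and simultaneously in large time \cite{Morancey}. For infinitely many, the results known to us are approximate \cite{Boscain} or hold in projection \cite{Duca}. Moving walls give local exact control \cite{BeauchardBox} and global approximate control \cite{Balmaseda} of one state.

For the flat piston, del Campo and Boshier found a scale-invariant shortcut with a harmonic auxiliary potential \cite{Campo}. Stefanatos computed the fastest member of this family under a bound on the stiffness \cite{Stefanatos}. Its duration grows like the logarithm of the expansion factor, which leads to the bound of \cite{Hoffmann} on the cooling rate near absolute zero. That calculation leaves open whether the piston has other exact shortcuts, and whether they are faster.

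Here we answer these questions by controlling the whole propagator exactly. Section \ref{sec:model} sets up the problem. Section \ref{sec:reach} identifies all propagators generated by square-integrable potentials in a box. In Section \ref{sec:short} we obtain smooth all-level shortcuts between any two smooth traps in a piston. We then show that the minimum time of \cite{Stefanatos} drops to zero if the wall is unconstrained and an arbitrarily weak anharmonic potential is allowed, and we give hypotheses under which that minimum time, or its leading term, remains valid. Section \ref{sec:discussion} treats consequences and limitations, and Section \ref{sec:conclusion} sums up.

\section{Exact Shortcuts for a Quantum Piston}
\label{sec:model}

\subsection{The Model and the Harmonic Shortcut}

We use units in which $\hbar=1$, the mass is $1/2$ and the initial length of the piston is $\pi$. The wavefunction obeys
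\begin{equation}
\label{lab}
i\psi_t=-\psi_{xx}+V(x,t)\psi,\qquad \psi(0,t)=\psi(a(t),t)=0,
\end{equation}
for $0<x<a(t)$, with $a(0)=\pi$ and $a(T)=\gamma\pi$.

\begin{defn}
A protocol $(a,V)$ is \emph{smooth} if $a>0$ and $V$ are real, $C^\infty$ up to the boundary, and independent of $t$ near $t=0$ and near $t=T$. A protocol is an \emph{exact shortcut} if, for every $n\ge1$, it maps the $n$th eigenfunction of the initial trap to that of the final trap, up to a phase.
\end{defn}

For flat initial and final traps, the shortcut of \cite{Campo} is
\begin{equation}
\label{scale}
V=\tfrac12\kappa(t)x^2,\qquad \kappa=-\frac{\ddot a}{2a},\qquad \dot a(0)=\dot a(T)=0 .
\end{equation}
For $\gamma>1$ and $|\kappa|\le\kappa_0$, the least duration within this family is \cite{Stefanatos}
\begin{equation}
\label{Topt}
T_*=T_0\left[\sinh^{-1}\sqrt{\frac{\gamma^2-1}{2}}+\sin^{-1}\sqrt{\frac{\gamma^2-1}{2\gamma^2}}\,\right],
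\end{equation}
where $T_0=(2\kappa_0)^{-1/2}$. The optimal wall motion is nondecreasing, and $T_*=T_0\ln\gamma+O(1)$ as $\gamma\to\infty$.

\begin{prob}
Which pairs of traps are connected by an exact shortcut? For the flat piston, what is the least duration of an exact shortcut with $|V_{xx}|\le\kappa_0$?
\end{prob}

\subsection{Reduction to a Fixed Box}

We use the standard comoving variables; see for instance \cite{BLT}. Set
\[
\rho=\frac a\pi,\quad y=\frac x\rho,\quad s=\int_0^t\frac{dt'}{\rho^2},\quad
\psi=\rho^{-1/2}e^{i\dot\rho x^2/4\rho}\phi(y,s).
\]
Then (\ref{lab}) becomes
\begin{equation}
\label{fixed}
i\phi_s=(H_0+W)\phi,\qquad W=\rho^2V(\rho y,t)+\tfrac14\rho^3\ddot\rho\,y^2,
\end{equation}
where $H_0=-\partial_y^2$ on $(0,\pi)$ with Dirichlet conditions. When $\dot\rho=0$ the transformation is a pure dilation. We call $S=s(T)$ the comoving duration.

The eigenfunctions of $H_0$ are $\varphi_n=\sqrt{2/\pi}\sin ny$, with eigenvalues $n^2$. Matrix entries and the word ``diagonal'' refer to this basis. Write
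\[
\omega_{nm}=n^2-m^2,\quad E_{nm}=|\varphi_n\rangle\langle\varphi_m|,\quad \alpha_\tau X=e^{i\tau H_0}Xe^{-i\tau H_0}.
\]
The revival period is $2\pi$, so $\alpha_{2\pi}$ is the identity.

The spatial mean of $W$ contributes only a global phase, and we remove it. Then $W=\sum_{k\ge1}w_k(s)\cos ky$ and, with $w_0=0$,
\begin{equation}
\label{entries}
W_{nm}=\tfrac12\left(w_{|n-m|}-w_{n+m}\right).
\end{equation}
For a bounded time interval $J$, let $\mathcal W(J)$ be the space of such complex-valued potentials with $|W|_J^2=\sum_k\int_J|w_k|^2ds<\infty$. A \emph{pulse} is a real $C^\infty$ potential on $[0,\pi]\times\R$ with zero spatial mean and compact support in time.

For bounded $W$, let $U(s_1,s_0)$ be the propagator of (\ref{fixed}). On $J=[s_0,s_1]$ we pass to the interaction picture:
\begin{align}
\label{dyson}
\Phi_J(W)&=e^{is_1H_0}U(s_1,s_0)e^{-is_0H_0}=\one+\sum_{r\ge1}(-i)^rA^r_J(W),\\
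A^r_J(W)&=\int_{s_1>\tau_1>\dots>\tau_r>s_0}\alpha_{\tau_1}(W(\tau_1))\cdots\alpha_{\tau_r}(W(\tau_r))\,d\tau .\nonumber
\end{align}
We omit $J$ when it contains the time support of $W$. If $W_1$ acts before $W_2$, then $\Phi(W_1+W_2)=\Phi(W_2)\Phi(W_1)$. Translation in time gives
\begin{equation}
\label{cov}
\Phi\bigl(W(\cdot-\tau)\bigr)=\alpha_\tau\Phi(W).
\end{equation}

\subsection{Spaces of Propagators}

For an integer $N\ge0$, let $\cS^N$ be the space of operators with
\[
\|X\|_N^2=\sum_{n,m}(1+|\omega_{nm}|)^{2N}|X_{nm}|^2<\infty .
\]
Thus $\cS^0$ is the Hilbert--Schmidt class, and $\alpha_\tau$ is an isometry of each $\cS^N$. An operator $X$ lies in $\cS^N$ exactly when $\tau\mapsto\alpha_\tau X$ is a $C^N$ curve in $\cS^0$. The norm $\|X\|_N$ is equivalent to
\begin{equation}
\label{equiv}
\sum_{l=0}^N\bigl\|\partial_\tau^l\alpha_\tau X|_{\tau=0}\bigr\|_0 .
\end{equation}
By the Leibniz rule, $\cS^N$ is a Banach algebra under an equivalent norm. Let $\cG^N$ be the group of unitary operators in $\one+\cS^N$, and put $\cG^\infty=\bigcap_N\cG^N$.

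\section{The Set of Reachable Propagators}
\label{sec:reach}

We show that $\Phi$ takes values in $\cG^0$, covers a neighborhood of $\one$, and has dense range. Combining local exact control with global approximate control is a familiar scheme \cite{Morancey}. The main point is that, for the full propagator, both steps can be carried out in the Hilbert--Schmidt norm.

\subsection{Dependence on the Potential}

The first-order bounds below are dual forms of periodic Strichartz estimates \cite{Bourgain,Nakamura}. The passage to higher orders adapts Lyons' argument for iterated integrals \cite{Lyons}. Related Schatten bounds on $\R^d$ appear in \cite{Frank}.

\begin{lem}
\label{lem:analytic}
For every bounded interval $I$, the map $\Phi_I$ extends uniquely from bounded potentials to a holomorphic map $\mathcal W(I)\to\one+\cS^0$. Its derivative at zero is $-iA^1_I$, and it maps real potentials into $\cG^0$.
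\end{lem}

For unbounded $W$, this continuous extension defines the propagator.

\begin{pf*}{Proof.}
Fix $k\ge1$. By (\ref{entries}), $w_k$ enters only the entries with $n+m=k$ or $|n-m|=k$. Their frequencies are
\begin{equation}
\label{lattice}
\omega_{nm}=kl,\qquad l\equiv k \pmod 2,
\end{equation}
with $|l|<k$ in the first case and $|l|>k$ in the second. Each $l$ occurs at most once. The functions $e^{ikls}$ are orthogonal on every interval whose length is a multiple of $\pi/k$. Covering $J$ by such an interval and using Bessel's inequality, we get
\begin{equation}
\label{bessel}
\|A^1_J(W)\|_0^2\le\frac12\sum_k\Bigl(|J|+\frac\pi k\Bigr)\int_J|w_k|^2ds .
\end{equation}

Let $|J|\le1$ and $K=|J|^{-1/2}$. By Cauchy--Schwarz, the modes $k\le K$ contribute at most $K^{1/2}|J|^{1/2}|W|_J$ to $\|A^1_J\|_\op$. By (\ref{bessel}), the other modes contribute at most $2|J|^{1/4}|W|_J$. Hence $\|A_J^1\|_\op\le3|J|^{1/4}|W|_J$.

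Take $W$ bounded and introduce the nonatomic measure $\mu(J)=9(|J|+|W|_J^2)$. We claim that, for $|J|\le1$,
\begin{equation}
\label{induct}
\|A^r_J\|_\op\le c_r\,\mu(J)^{3r/4},\qquad \|A^r_J\|_0\le c_r\,\mu(J)^{(3r-1)/4},
\end{equation}
where $c_1=1$ and $c_r=3\sum_{q=1}^{r-1}c_qc_{r-q}$. The case $r=1$ has just been proved. For $r\ge2$, split $J$ into an earlier part $J_-$ and a later part $J_+$ of equal $\mu$-measure. Then
\[
A^r_J=A^r_{J_+}+A^r_{J_-}+\sum_{q=1}^{r-1}A^q_{J_+}A^{r-q}_{J_-}.
\]
Repeat the splitting in the first two terms. After $g$ generations, the remaining terms of order $r$ have total operator norm at most $\|W\|_\infty^r|J|(2^{-g}\mu(J))^{r-1}$, which tends to zero. So $A_J^r$ is the sum of the cross terms of all generations.

We bound these by induction, using $\|XY\|_0\le\|X\|_0\|Y\|_\op$. If $\beta$ denotes either exponent in (\ref{induct}), then $\beta\ge5/4$, and the corresponding norm of the sum is at most
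\[
\frac{c_r}{3}\sum_{g\ge0}2^g\bigl(2^{-g-1}\mu(J)\bigr)^\beta=\frac{c_r\,\mu(J)^\beta}{3(2^\beta-2)}\le c_r\,\mu(J)^\beta .
\]
This proves (\ref{induct}). The recursion makes $3^{1-r}c_r$ the $(r-1)$th Catalan number, so $c_r\le12^{r-1}$.

Each $A^r_J$ is a homogeneous polynomial in $W$ that is bounded on balls of a dense subspace of $\mathcal W(J)$. By polarization it extends continuously to $\mathcal W(J)$. There is an absolute constant $\epsilon_0>0$ such that, for $|J|\le\epsilon_0$, the series (\ref{dyson}) converges uniformly in $\cS^0$ on the ball $|W|_J^2<\epsilon_0$. Its sum is holomorphic there.

Given $W\in\mathcal W(I)$, divide $I$ into finitely many intervals $J$ satisfying these two conditions. The ordered product of the $\Phi_J$ is holomorphic near $W$ and equals $\Phi_I$ on bounded potentials. By density, these local extensions agree, and they are unitary for real potentials. The derivative at zero is $-i\sum_JA^1_J=-iA^1_I$.\qed
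\end{pf*}

Lemma \ref{lem:analytic}, together with (\ref{cov}), (\ref{equiv}) and the chain rule, has two consequences. First, $\Phi(W)\in\cG^\infty$ for every pulse. Second, if pulses supported in a fixed interval converge in $C^\infty$, or depend smoothly on a parameter, then their images under $\Phi$ do the same in every $\one+\cS^N$.

\subsection{Exact Control Near the Identity}

The regularity statement in the next lemma uses time translation as a parameter in the implicit function theorem, a device due to Angenent \cite{Angenent}.

\begin{lem}
\label{lem:local}
Let $I$ be a bounded open interval. There is $\delta>0$ such that the following holds for every $G\in\cG^0$ with $\|G-\one\|_0<\delta$.
\begin{enumerate}
\item[(a)] $G=\Phi(W)$ for some real $W\in\mathcal W(I)$.
\item[(b)] If $G\in\cG^\infty$, there are a pulse $W_G$ supported in $I$ and a diagonal unitary $D$ with $\Phi(W_G)=GD$. For every integer $r\ge0$, $\|W_G\|_{C^r}\to0$ as $\|G-\one\|_{r+1}\to0$.
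\end{enumerate}
\end{lem}

\begin{pf*}{Proof.}
Fix $\chi\in C_c^\infty(I)$ with $\chi\ge0$ and $\int\chi=1$, and write $\hat\chi(\omega)=\int\chi e^{i\omega s}ds$. Let $\mathfrak h$ be the real Hilbert space of Hermitian elements of $\cS^0$. For $X\in\mathfrak h$ define
\begin{equation}
\label{L}
p_k(s)=\sum_{n+m=k}X_{nm}e^{-i\omega_{nm}s},\qquad LX=-2\sum_{k\ge2}p_k(s)\cos ky .
\end{equation}
The potential $LX$ is real. The map $L:\mathfrak h\to\mathcal W(I)$ is bounded, by the orthogonality noted after (\ref{lattice}). Put $BX=A^1(\chi LX)$. With $p_0=p_1=0$,
\[
(BX)_{nm}=\int\chi\,\bigl(p_{n+m}-p_{|n-m|}\bigr)e^{i\omega_{nm}s}ds .
\]

We show that $B$ is invertible on $\mathfrak h$. Let $P_k$ be the finite-rank projection onto the entries with $n+m=k$. By (\ref{lattice}) and Young's convolution inequality in the index $l$,
\[
\|(B-\mathrm{id})P_k\|\le\sum_{d\in\mathbb Z\setminus\{0\}}|\hat\chi(2kd)| .
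\]
These bounds are summable in $k$, so $B-\mathrm{id}$ is compact. If $X\ne0$, take the least $k$ with $p_k\ne0$. Since $|n-m|<n+m$,
\begin{equation}
\label{positive}
\sum_{n+m=k}\overline{X_{nm}}\,(BX)_{nm}=\int\chi|p_k|^2ds>0 .
\end{equation}
Thus $B$ is injective, and the Fredholm alternative makes it invertible.

The map $X\mapsto i\log\Phi(\chi LX)$ is smooth near $0$, takes values in $\mathfrak h$, and has derivative $B$ at $0$. The inverse function theorem gives (a).

For (b), split $X=X^o+X^d$ into its off-diagonal and diagonal parts. For small $\tau$ and $X$ set
\[
F(\tau,X)=i\log\left[\Phi\bigl(\chi(\cdot-\tau)LX^o\bigr)e^{-iX^d}\right].
\]
This map is smooth and $F(\tau,0)=0$. Its $X$-derivative at the origin is $X\mapsto BX^o+X^d$, again the identity plus a compact operator. If $BX^o+X^d=0$, then (\ref{positive}) applied to $X^o$ gives $X^o=0$, and hence $X=0$. So the derivative is invertible.

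For small $\tau$ and $Y$, the equation $F(\tau,X)=Y$ therefore has a unique solution $X=\Xi(\tau,Y)$ in a small ball about $0$. The map $\Xi$ is smooth and $\Xi(\tau,0)=0$. Since $L(\alpha_\tau X)=(LX)(\cdot-\tau)$, equation (\ref{cov}) gives $F(\tau,\alpha_\tau X)=\alpha_\tau F(0,X)$. By uniqueness,
\begin{equation}
\label{trick}
\alpha_\tau\,\Xi(0,Y)=\Xi(\tau,\alpha_\tau Y).
\end{equation}

Take $Y=i\log G$ and $X=\Xi(0,Y)$. For $G\in\cG^\infty$ the right side of (\ref{trick}) is smooth in $\tau$, so $X$ lies in every $\cS^N$. Its first $N$ derivatives at $\tau=0$ are continuous functions of $Y$ and the first $N$ derivatives of $\alpha_\tau Y$, and they vanish for $Y=0$. Hence $\|X\|_N\to0$ as $\|G-\one\|_N\to0$.

Set $W_G=\chi LX^o$ and $D=e^{iX^d}$, so that $\Phi(W_G)=GD$. For $n\ne m$ we have $n+m\le|\omega_{nm}|$, and $\sum_{n\ne m}\omega_{nm}^{-2}<\infty$. Therefore, for every $r$,
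\[
\|W_G\|_{C^r}\le C_r\sum_{n\ne m}|\omega_{nm}|^r|X_{nm}|\le C_r'\|X\|_{r+1}.
\]
This proves (b).\qed
\end{pf*}

\subsection{Global Control}

Let $SU(M)$ act on the first $M$ levels, and as the identity on the others.

\begin{lem}
\label{lem:dense}
The union of the groups $SU(M)$ is dense in $\cG^N$ for every finite $N$.
\end{lem}

\begin{pf*}{Proof.}
Let $G\in\cG^N$, and obtain $G_M$ by keeping only the entries of $G-\one$ with $n,m\le M$. Then $G_M\to G$ and $G_M^*G_M\to\one$ in $\one+\cS^N$. By the binomial series, $G_M(G_M^*G_M)^{-1/2}\to G$ as well. This operator is unitary and acts only on the first $M$ levels. If its determinant is $e^{i\theta}$ with $|\theta|\le\pi$, multiply the levels $M+1,\dots,2M$ by $e^{-i\theta/M}$. The result lies in $SU(2M)$, and the change has $\cS^N$-norm at most $\pi/\sqrt M$.\qed
\end{pf*}

\begin{thm}[Reachable propagators]
\label{thm:reach}
Let $S>0$.
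\begin{enumerate}
\item[(a)] The propagators over $[0,S]$ generated by real potentials in $L^2((0,\pi)\times(0,S))$ are exactly the operators
\[
e^{i\theta}e^{-iSH_0}G,\qquad\theta\in\R,\quad G\in\cG^0 .
\]
\item[(b)] For every $G\in\cG^\infty$ there are a pulse $W$ supported in $(0,S)$ and a diagonal unitary $D$ such that $\Phi(W)=GD$.
\end{enumerate}
\end{thm}

\begin{pf*}{Proof.}
We first show that pulses supported in any given interval reach a dense subset of $\cG^0$. For $n\ne m$ and $z\in\mathbb C$, let
\[
X=zE_{nm}+\bar zE_{mn},\qquad R_{nm}(z)=e^{-iX},\qquad k=n+m.
\]
With $\chi$ as in Lemma \ref{lem:local}, the pulse $W=\chi LX$ is a modulated standing wave which drives a Bragg transition between the levels $n$ and $m$. It satisfies $\|W(s)\|_\infty\le4|z|\chi(s)$. Put
\[
\mathcal R(s)=\int_{-\infty}^s\bigl[\alpha_\tau(W(\tau))-\chi(\tau)X\bigr]d\tau .
\]
By (\ref{entries}) and (\ref{lattice}), subtracting $\chi X$ removes exactly the resonant terms. Each entry of the integrand is then a sum of at most two terms $c\chi(\tau)e^{2ikd\tau}$, with $|c|=|z|$ and $d$ a nonzero integer. Each $d$ occurs at most twice in the whole matrix. The integral of such a term is at most $C_\chi|z|/(k|d|)$ in modulus, so $\sup_s\|\mathcal R(s)\|_0\le C'_\chi|z|/k$.

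Let $G(s)$ be the interaction-picture propagator up to time $s$, and let $\Gamma(s)=\exp(iX\int_{-\infty}^s\chi)$. Then $(\Gamma G)'=-i\Gamma\mathcal R'G$ in the strong sense. Integrate by parts, using $\int\|\Gamma'\|_\op\le|z|$ and $\int\|G'\|_\op\le4|z|$. This gives
\begin{equation}
\label{bragg}
\|\Phi(W)-R_{nm}(z)\|_0\le\frac{C'_\chi|z|(1+5|z|)}{n+m}.
\end{equation}

Now fix two levels $p\ne q$. For every $n>p,q$, the operator $R_{np}(i\pi/2)$ sends $\varphi_p$ to $\varphi_n$ and fixes $\varphi_q$. Therefore
\[
R_{pq}(z)=R_{np}(-i\pi/2)\,R_{nq}(z)\,R_{np}(i\pi/2).
\]
Apply (\ref{bragg}) on three consecutive subintervals and let $n\to\infty$. The errors add, because $\|\cdot\|_0$ is unitarily invariant. Thus $R_{pq}(z)$ is a limit of propagators of pulses supported in any prescribed interval. By subdivision the same holds for finite products of such rotations. These products exhaust every $SU(M)$, and Lemma \ref{lem:dense} gives the density.

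Given $G\in\cG^0$, take $\delta$ from Lemma \ref{lem:local} for $(0,S/2)$. Choose a pulse $W_2$ in $(S/2,S)$ such that $G_1=\Phi(W_2)^{-1}G$ satisfies $\|G_1-\one\|_0<\delta$. Lemma \ref{lem:local}(a) gives $W_1$ in $(0,S/2)$ with $\Phi(W_1)=G_1$, and then $\Phi(W_1+W_2)=G$. A constant potential supplies the phase $e^{i\theta}$. The converse inclusion is Lemma \ref{lem:analytic}, so (a) holds.

If $G\in\cG^\infty$, then also $G_1\in\cG^\infty$, and Lemma \ref{lem:local}(b) gives (b) in the same way.\qed
\end{pf*}

\section{Exact Shortcuts and Their Minimum Duration}
\label{sec:short}

\subsection{Shortcuts Between Arbitrary Traps}

\begin{thm}[Existence of exact shortcuts]
\label{thm:exist}
Let $T>0$, and let $a:[0,T]\to(0,\infty)$ be smooth and constant near each endpoint. Let $V_0\in C^\infty[0,a(0)]$ and $V_T\in C^\infty[0,a(T)]$ be real. Then there is a potential $V$, equal to $V_0$ near $t=0$ and to $V_T$ near $t=T$, such that $(a,V)$ is a smooth exact shortcut.
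\end{thm}

\begin{pf*}{Proof.}
By (\ref{fixed}), choosing $V$ is equivalent to choosing $W$. So it is enough to connect two smooth traps in the fixed box in an arbitrary time, and we do this by way of the flat trap. If $\phi(y,s)$ solves (\ref{fixed}) on $[0,\sigma]$, then $\overline{\phi(y,\sigma-s)}$ solves it with the time-reversed potential. The eigenfunctions are real, so the reverse of an exact shortcut is an exact shortcut. It therefore suffices to connect the flat trap to a smooth trap $q$ in any time $\sigma>0$. We may assume that $q$ has zero mean.

We use the classical asymptotics for the Dirichlet problem \cite[Ch.~2]{Poschel}. The eigenvalues of $H_0+q$ are $n^2+d_n$ with $(d_n)\in\ell^2$, and the normalized real eigenfunctions can be chosen so that $g_n=\varphi_n+O(1/n)$ uniformly. Hence the unitary $Z:\varphi_n\mapsto g_n$ belongs to $\cG^0$, and
\[
Z^*(H_0+q)Z=H_0+\Delta,\qquad \Delta=\mathrm{diag}(d_n)\in\cS^0 .
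\]

Choose a smooth $\vartheta(s)$ that vanishes for $s\le\sigma/2$ and equals $1$ for $s\ge3\sigma/4$. Let $U_\tau$ be the propagator over $[0,\sigma]$ of the potential $\vartheta(s-\tau)q$, and set
\[
M_\tau=e^{i\sigma H_0}Z^*U_\tau=\alpha_\sigma(Z^*)\,\Phi_{[0,\sigma]}\bigl(\vartheta(\cdot-\tau)q\bigr).
\]
By Lemma \ref{lem:analytic}, $M_\tau$ is a smooth curve in $\one+\cS^0$. For $|\tau|<\sigma/4$ we have $U_\tau=e^{i\tau(H_0+q)}U_0e^{-i\tau H_0}$, and so
\[
\alpha_\tau M_0=e^{-i\tau\Delta}M_\tau .
\]
The right side is smooth in $\one+\cS^0$, which shows that $M_0\in\cG^\infty$.

Theorem \ref{thm:reach}(b) now gives a pulse $W_1$ in $(0,\sigma/2)$ with $\Phi(W_1)=M_0^{-1}D$. The propagator of $W_1+\vartheta q$ over $[0,\sigma]$ is
\[
U_0M_0^{-1}D=Ze^{-i\sigma H_0}D .
\]
It maps each $\varphi_n$ to $g_n$ up to a phase.\qed
\end{pf*}

\subsection{Arbitrarily Fast Expansion with an Arbitrarily Weak Potential}

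In Theorem \ref{thm:exist} the wall motion is prescribed and the potential may be large. We now let the wall do almost all of the work.

Describe the wall by $v(s)=d\ln\rho/ds=\rho\dot\rho$. Every real $v\in C_c^\infty(\R)$ defines a smooth wall motion through $\rho=\exp\int_{-\infty}^sv$ and $dt=\rho^2ds$. We have $\rho^3\ddot\rho=v'-v^2$. For $V=0$, the comoving potential with its mean removed is therefore
\[
W_v=\tfrac14(v'-v^2)Q,\qquad Q=y^2-\pi^2/3 .
\]
From $Q=4\sum_{k\ge1}(-1)^kk^{-2}\cos ky$ and (\ref{entries}) we find
\begin{equation}
\label{Q}
Q_{nm}=\frac{8(-1)^{n+m}nm}{\omega_{nm}^2},\qquad n\ne m .
\end{equation}
Write $\Psi(v)=\Phi(W_v)$. Translating $v$ by a multiple of $2\pi$ does not change $\Psi(v)$. Wall motions can thus be placed one after another, and their propagators multiply.

The next lemma is in the spirit of the Lie-algebraic methods of \cite{Boscain,Balmaseda}, but its norm controls all levels at once.

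\begin{lem}
\label{lem:wall}
For every finite $N$, the operators $\Psi(v)$ with $v\in C_c^\infty(\R)$ real and $\int v=0$ are dense in $\cG^N$.
\end{lem}

\begin{pf*}{Proof.}
Their closure $\mathcal K$ is a closed semigroup in $\cG^N$. Let $\mathfrak g$ be the set of anti-Hermitian $A\in\cS^N$ with $e^{\theta A}\in\mathcal K$ for all real $\theta$. The Lie product formula and the commutator product formula hold in a Banach algebra, so $\mathfrak g$ is a real Lie algebra.

Let $f\in C_c^\infty(\R)$ be real with $\int f=0$. In $\one+\cS^N$ we have
\[
\Psi(\eta f)=\one+\eta A_f+O(\eta^2),\qquad (A_f)_{nm}=-\tfrac14\omega_{nm}\hat f(\omega_{nm})Q_{nm}.
\]
Hence $\Psi(\theta f/j)^j\to e^{\theta A_f}$ as $j\to\infty$, and $A_f\in\mathfrak g$.

Choose a real $\zeta\in C_c^\infty(\R)$ with $\sum_j\zeta(s+2\pi j)=1/2\pi$. For an integer $\omega>0$ and $c\in\mathbb C$, take $f=\zeta\,(ce^{-i\omega s}+\bar ce^{i\omega s})$. Then $\hat f(\omega)=c$ and $\hat f(-\omega)=\bar c$, while $\hat f$ vanishes at all other integers, including $0$. It follows that $\mathfrak g_{\mathbb C}=\mathfrak g+i\mathfrak g$, which is closed under adjoints, contains the finite sums
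\[
Q_\omega=\sum_{\omega_{nm}=\omega}Q_{nm}E_{nm}.
\]

Since $Q_3=Q_{21}E_{21}$, the algebra $\mathfrak g_{\mathbb C}$ contains $E_{21}$, $E_{12}$ and $h=E_{11}-E_{22}$. Let $n\ge3$ and $\omega=n^2-1$. Every term of $Q_\omega$ has row index at least $3$. The map $[h,\cdot\,]$ multiplies such a term by $-1$ if its column index is $1$, by $+1$ if that index is $2$, and by $0$ otherwise. Thus
\[
\tfrac12\bigl([h,[h,Q_\omega]]-[h,Q_\omega]\bigr)=Q_{n1}E_{n1}.
\]
By (\ref{Q}), $\mathfrak g_{\mathbb C}$ contains $E_{n1}$ and $E_{1n}$ for all $n\ge2$. These generate all finite traceless matrices. So $\mathcal K$ contains every $SU(M)$, and Lemma \ref{lem:dense} completes the proof.\qed
\end{pf*}

These wall motions take a long comoving time. We perform them while the box is very small, so that they take little physical time. Beauchard and Pozzoli used dilations to contract time for Schr\"odinger equations on $\R^d$ \cite{Pozzoli}. In the piston we must also keep the excitation caused by the compression from growing with its depth. Motion at constant speed achieves this, because it gives $W_v=0$.

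\begin{thm}[No minimum time]
\label{thm:fast}
Let $\gamma,T,\epsilon>0$, and let $r\ge0$ be an integer. There is a smooth exact shortcut of duration $T$, from the flat piston of length $\pi$ to the flat piston of length $\gamma\pi$, with $\|V\|_{C^r}<\epsilon$. The wall motion depends on these data, and no bound is imposed on its speed or on the intermediate compression.
\end{thm}

\begin{pf*}{Proof.}
Put $N=r+1$. We show that, for every $\delta>0$, there is a wall motion $v\in C_c^\infty(\R)$ of physical duration less than $T/2$ such that
\begin{equation}
\label{goal}
\int v=\ln\gamma,\qquad\|\Psi(v)-\one\|_N<\delta .
\end{equation}
This suffices. Keep the wall at rest until $t=s=T/2$, and then perform that motion. Its propagator $G\in\cG^\infty$ is a translate of $\Psi(v)$ under $\alpha$, so $\|G^{-1}-\one\|_N<\delta$. For small $\delta$, Lemma \ref{lem:local}(b) gives a pulse $W$ in $(0,T/2)$ with $\|W\|_{C^r}<\epsilon$ and $G\Phi(W)$ diagonal. We take $V=W$ on $(0,T/2)$ and $V=0$ afterwards.

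\emph{Compression.} Choose a smooth nondecreasing function $b$, equal to $1$ for $s\le0$ and affine with positive slope for $s\ge1$. Replacing $b(s)$ by $b(\lambda s)$ with $\lambda$ large, we may assume that
\begin{equation}
\label{time}
(1+\gamma^2)\int_0^\infty b^{-2}ds<T/4 .
\end{equation}
The motion $\rho=1/b$ has $v_\infty=-b'/b$ and $v_\infty'-v_\infty^2=-b''/b$. So $W_{v_\infty}$ is a pulse supported in $[0,1]$. Let $G_-=\Phi(W_{v_\infty})$.

To stop the wall, take a smooth $\xi$ equal to $1$ for $s\le0$ and to $0$ for $s\ge1$. For integers $j\ge1$ put $v_j(s)=v_\infty(s)\xi(s-2\pi j)$. Then $W_{v_j}$ is $W_{v_\infty}$ plus a pulse supported in $[2\pi j,2\pi j+1]$. Translated back to $[0,1]$, this pulse tends to zero in $C^\infty$, because $v_\infty$ and all its derivatives tend to zero at infinity. Hence $\Psi(v_j)\to G_-$ in $\cG^N$.

\emph{Re-expansion.} The reversed motion $\check v_j(s)=-v_j(-s)$ expands the box by the factor by which $v_j$ compresses it. Its comoving potential is $W_{v_j}(y,-s)$. The same argument gives $\Psi(\check v_j)\to G_+$ in $\cG^N$ for some $G_+\in\cG^\infty$.

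\emph{Compensation.} Fix $v_\gamma\in C_c^\infty(\R)$ with $\int v_\gamma=\ln\gamma$. By Lemma \ref{lem:wall} there is $v_c$ with $\int v_c=0$ and
\[
\|G_+\Psi(v_c)\Psi(v_\gamma)G_--\one\|_N<\delta/2 .
\]
Using translations by multiples of $2\pi$, place $v_\gamma$ and then $v_c$ in an interval $[0,2\pi P]$ with $P$ an integer. Call their sum $v_*$. It does not depend on $j$. Finally, set
\[
v(s)=v_j(s)+v_*\bigl(s-2\pi(j+1)\bigr)+\check v_j(s-s_j),\qquad s_j=2\pi(2j+P+2).
\]
The three terms act in this order, so (\ref{goal}) holds for large $j$.

It remains to bound the physical duration $\int_0^{s_j}\rho^2ds$. We have $\rho=1/b(s)$ on $[0,2\pi j]$ and $\rho=\gamma/b(s_j-s)$ on $[s_j-2\pi j,s_j]$. By (\ref{time}), these two intervals contribute less than $T/4$. The interval between them has fixed length $2\pi(P+2)$, and $v$ is bounded on it uniformly in $j$. So $\rho\le C/b(2\pi j)$ there, and its contribution tends to zero. For large $j$ the duration is less than $T/2$.\qed
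\end{pf*}

\subsection{When the Known Limits Hold}

Theorem \ref{thm:fast} uses both an anharmonic potential and a deep compression. We now restrict each in turn. First we keep the potential harmonic, but let the wall and the stiffness vary independently. We allow nonsmooth protocols here, with the evolution defined by (\ref{fixed}), in order to include the bang-bang optimum of \cite{Stefanatos}.

\begin{thm}[Rigidity of short harmonic shortcuts]
\label{thm:rigid}
Let $a\in H^2(0,T)$ be positive with $\dot a(0)=\dot a(T)=0$, and let $V=\frac12\kappa(t)x^2$ with $\kappa\in L^2(0,T)$ real. Suppose that the comoving duration satisfies $S<3\pi/2$. Then $(a,V)$ is an exact shortcut between flat pistons if and only if $\kappa=-\ddot a/2a$ almost everywhere.
\end{thm}

\begin{pf*}{Proof.}
Up to its mean, the comoving potential is $u(s)Q$, where $u=\frac12\rho^4(\kappa+\ddot a/2a)$. Extend $u$ by zero. We must show that $u=0$ whenever $\Phi(uQ)$ is diagonal; the converse is clear.

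Let $I$ be an interval of length $3\pi/2$ containing $[0,S]$ in its interior. For real $f\in L^2(I)$, let $\Omega(f)$ be the off-diagonal part of $\Phi(fQ)$. By Lemma \ref{lem:analytic}, $\Omega$ is real analytic with values in $\cS^0$, and $\Omega(u)=0$.

Let $G(s)$ be the interaction-picture propagator of $uQ$ up to time $s$. By Duhamel's formula, the derivative of $f\mapsto\Phi(fQ)$ at $u$ is
\[
f\mapsto-i\Phi(uQ)\Bigl[A^1(fQ)+\int_If(s)K(s)\,ds\Bigr],
\]
where $K(s)=G(s)^*(\alpha_sQ)G(s)-\alpha_sQ$. By Lemma \ref{lem:analytic}, $G(s)-\one$ is continuous in $\cS^0$, and hence so is $K(s)$. Therefore $f\mapsto\int fK$ is compact from $L^2(I)$ to $\cS^0$. Multiplication by the diagonal unitary $\Phi(uQ)$ preserves the norm of the off-diagonal part.

The entries of $A^1(fQ)$ are $Q_{nm}\hat f(\omega_{nm})$. By (\ref{Q}), $|Q_{nm}|$ is bounded below for $|n-m|\in\{1,2\}$. The corresponding frequencies are all the integers not congruent to $2$ modulo $4$, except $0,\pm1,\pm4$. Regard $f$ as a function on $\R/2\pi\mathbb Z$. Its projection onto the frequencies congruent to $2$ modulo $4$ is
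\[
\frac14\sum_{l=0}^3(-1)^lf(s+l\pi/2).
\]
For almost every $s$ at most three of these terms are nonzero. So the projection has squared norm at most $\frac34\|f\|^2$. By Parseval's identity we obtain
\[
\|f\|\le C\|\Omega'(u)f\|_0+\|\mathcal Cf\|
\]
with a compact operator $\mathcal C$. Thus $\Omega'(u)$ has closed range and a finite-dimensional kernel.

Polynomials are dense in $L^2(I)$. Hence, for some $d$, the map $\Pi f=(\int s^lf\,ds)_{0\le l\le d}$ is injective on this kernel. The pair $(\Omega'(u),\Pi)$ then has a bounded left inverse $\Lambda$. The analytic map $f\mapsto\Lambda(\Omega(f),\Pi f)$ has the identity as its derivative at $u$, so it has an analytic local inverse $\Theta$.

For small $\tau$, the translate $u_\tau=u(\cdot-\tau)$ is supported in $I$ and close to $u$. By (\ref{cov}), $\Omega(u_\tau)=0$. Consequently
\[
u_\tau=\Theta\bigl(\Lambda(0,\Pi u_\tau)\bigr).
\]
Since $\Pi u_\tau$ is a polynomial in $\tau$, the curve $\tau\mapsto u_\tau\in L^2(\R)$ is analytic near $0$. By translation it is analytic on all of $\R$. The analytic function $\tau\mapsto\langle u_\tau,u\rangle$ vanishes for $|\tau|>S$, so it vanishes at $\tau=0$. Thus $u=0$.\qed
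\end{pf*}

Next we allow a potential of any shape, but forbid compression. The hypothesis on $V$ below follows from $V_x(0,t)=0$ and $|V_{xx}|\le\kappa_0$.

\begin{prop}[Monotone expansion]
\label{prop:log}
Every smooth exact shortcut between flat pistons with $\dot a\ge0$ and $|V_x|\le\kappa_0x$ satisfies $T\ge T_0\ln\gamma-C$, where $C$ depends only on $\kappa_0$.
\end{prop}

\begin{pf*}{Proof.}
Start in the ground state. Multiplication by a smooth function preserves $H^2\cap H_0^1$, so differentiating (\ref{fixed}) in $s$ shows that $\phi$ is $C^1$ with values in that space. Let $\mathcal E=\|\psi_x\|^2+\frac12\kappa_0\|x\psi\|^2$. Integrating by parts and using $\psi_t=-\dot a\psi_x$ at the moving wall, we get
\begin{align*}
\dot{\mathcal E}&=-\dot a\,|\psi_x(a,t)|^2+2\,\mathrm{Im}\int_0^a(\kappa_0x-V_x)\bar\psi\psi_x\,dx\\
&\le4\kappa_0\|x\psi\|\,\|\psi_x\|\le2\mathcal E/T_0 .
\end{align*}
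The final state is the dilated ground state, so $\mathcal E(T)\ge\frac12\kappa_0\gamma^2\|x\varphi_1\|^2$. Gronwall's inequality gives the result.\qed
\end{pf*}

\section{Results and Discussion}
\label{sec:discussion}

Theorem \ref{thm:exist} shows that, in a one-dimensional box, neither scale invariance nor integrability is needed for an exact local shortcut. Given any smooth reference protocol, the difference between our potential and the reference potential is a smooth auxiliary potential. It vanishes near both endpoints and removes all final excitations. This covers the tilted piston of \cite{PatraTilt} and the deformation of a single well into a double well between hard walls. The nodes of excited states cause no singularities, because we do not prescribe the density at intermediate times.

The same potential serves every level. It therefore reproduces the adiabatic final populations of a noninteracting Bose or Fermi gas, for every particle number and temperature. One can also permute finitely many levels exactly, by replacing $M_0^{-1}$ in the proof with its product by the permutation matrix on the right.

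The results also locate the range of validity of the minimum time (\ref{Topt}). If $a(t)\ge a(0)$, then $S\le T$. Suppose that $T_*\le3\pi/2$, which is three quarters of the revival time of the initial box. Theorem \ref{thm:rigid} then shows that $T_*$ is the true minimum among all harmonic protocols with $|\kappa|\le\kappa_0$ and $a\ge a(0)$, without assuming (\ref{scale}). The same theorem shows that a bare piston has no exact shortcut with $a\in H^2$, $\dot a(0)=\dot a(T)=0$, $\gamma\ne1$ and $S<3\pi/2$. For monotone walls, Proposition \ref{prop:log} shows that smooth anharmonic potentials with $|V_x|\le\kappa_0x$ cannot improve the leading term $T_0\ln\gamma$.

Without a restriction on the wall, the infimum of the duration is zero. Indeed, the potential of Theorem \ref{thm:fast} is a cosine series, so for $r=2$ and $\epsilon=\kappa_0$ it satisfies both $|V_{xx}|\le\kappa_0$ and $|V_x|\le\kappa_0x$. This matters for the Otto refrigerator in \cite{Stefanatos}. There the cooling rate at cold temperature $\tau_c$ is bounded by a multiple of $\tau_c/|\ln\tau_c|$ because the frictionless expansion takes a time of order $\ln\gamma$. That argument extends to monotone pistons, but it cannot rest on the stiffness bound alone. We do not claim a violation of the third law. Our protocol puts no bound on the energy that the wall temporarily supplies, and we have not considered the time needed for heat exchange.

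Several questions remain open. Our constructions are existence proofs, with no explicit bound on the potential in Theorem \ref{thm:exist} or on the compression in Theorem \ref{thm:fast}. They rely on the spectrum of the one-dimensional box, and do not cover traps on the whole line or interacting particles. We also do not know whether Theorem \ref{thm:rigid} holds for all $S$. If it does, the weak potential in Theorem \ref{thm:fast} can never be omitted when $\gamma\neq1$.

\section{Conclusion}
\label{sec:conclusion}

We identified the propagators that square-integrable potentials generate in a one-dimensional box, in any time. From this we obtained smooth local shortcuts to adiabaticity between any two smooth traps in a piston, exact for all levels simultaneously. For the flat piston we showed that a stiffness bound gives no minimum time when the wall is unconstrained. The known optimum remains exact for short harmonic strokes that never go below the initial length, and its logarithmic leading term remains a lower bound for monotone expansions.

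\end{document}
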